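# How Far Must CASA Look Ahead? The Exact Trace Length That Prevents Policy Collapse in Linear On-Policy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long the bootstrapped targets of the CASA actor-critic must be to keep its policy from collapsing. We study the expected on-policy gradient flow on finite MDPs, with linear features shared by all outputs. We allow every doubly robust trace with coefficients in $[0,1]$, including adaptive ones.

Give the state-value target an integer lookahead $m$. We compute a critical lookahead $\ell^*$ for the action-value target. Below $\ell^*$, a single two-action MDP defeats all traces: from an open set of initial parameters, the policy converges to the worst one, although the features can represent every value function. Above $\ell^*$, provided the lookahead is at least $m$, an explicit return keeps the parameters bounded on every MDP. Let $\kappa=(\alpha_2+\alpha_3)^2/(\alpha_1\alpha_2)$, where the $\alpha_i$ are CASA's loss weights. Lookahead $m$ suffices when $\kappa\le2m$. Otherwise a constant multiple of the horizon is necessary, and we identify the constant.

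These budgets apply to each state and action. If only the average over actions is charged, lookahead $1+\varepsilon$ keeps the parameters bounded for all loss weights and discounts.

## 1 Introduction

CASA (Xiao et al., 2021) derives the policy and the action values from one advantage head. Two stop-gradients make $\nabla Q$ parallel to $\nabla\log\pi$. The action-value loss then acts as a policy gradient with an entropy bonus, and its authors argue that this protects the policy against collapse to a poor solution. They compute targets with a multi-step estimator, DR-Trace, which they analyze for a fixed policy without function approximation.

This argument leaves out a feedback path. When parameters are shared, lowering the logit of an action can also lower the estimated values of the states that follow it. A target that bootstraps from those states then asks for a still lower logit. We show that this feedback can overcome the entropy bonus while the two gradients remain exactly parallel.

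A Monte Carlo target cuts the path but gives up bootstrapping. Between that extreme and one-step targets lie many traces, which may react to the trajectory and to the current estimates. We determine how short the best of them can be.

Our contributions concern the expected on-policy flow with linear features.

(i) We prove a lower bound on lookahead that holds against all traces simultaneously, and we match it with an explicit return whenever the action-value budget is at least the state-value budget (Theorems 1 and 2).

(ii) We show that boundedness needs a condition on the action-value target only after rare actions. This gives a trace of average lookahead $1+\varepsilon$ that works for all loss weights (Theorem 3 and Corollary 2).

(iii) Among fixed returns of a given mean that serve both targets, we show that the $\lambda$-return alone tolerates the largest $\kappa$ at every discount (Theorem 4).

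## 2 Preliminary

An MDP has finite state and action sets $\mathcal S,\mathcal A$, rewards $r(s,a)$ and discount $\gamma\in(0,1)$. Throughout, its chain is assumed irreducible under policies of full support. We write $\mathbb E$ for expectation over the stationary trajectory $(s_k,a_k)_{k\in\mathbb Z}$ of the current policy. A subscript $k$ denotes evaluation at $(s_k,a_k)$.

With linear features and temperature $\tau>0$, CASA is
$$
V=\phi(s)^\top\theta,\qquad A=\psi(s,a)^\top\theta,\qquad \pi=\operatorname{softmax}(A/\tau),
$$
$$
\bar A=A-sg(\pi)\cdot A,\qquad Q=\bar A+sg(V),
$$
where $sg$ stops the gradient. Put $\bar\psi(s,a)=\psi(s,a)-\sum_{a'}\pi(a'|s)\psi(s,a')$. Then $\nabla Q=\bar\psi=\tau\nabla\log\pi$. The features are *complete* if $\theta\mapsto(V,A)$ is onto $\mathbb R^{\mathcal S}\times\mathbb R^{\mathcal S\times\mathcal A}$.

Given targets $\hat V,\hat Q$ and weights $\alpha_1,\alpha_2>0$, $\alpha_3\ge0$, training follows
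$$
\dot\theta=\alpha_1\mathbb E[(\hat V-V_0)\phi_0]+\alpha_2\mathbb E[(\hat Q-Q_0)\bar\psi_0]+\alpha_3\mathbb E[(\hat Q-V_0)\bar\psi_0].
$$
Set
$$
\alpha=\alpha_2+\alpha_3,\qquad \kappa=\frac{\alpha^2}{\alpha_1\alpha_2}.
$$
Since $\mathbb E[\bar\psi_0|s_0]=0$, the flow is
$$
\dot\theta=\alpha_1\mathbb E[(\hat V-V_0)\phi_0]+\mathbb E[(\alpha\hat Q-\alpha_2\bar A_0)\bar\psi_0].\tag{1}
$$
A *solution* is a locally absolutely continuous path on $[0,\infty)$ that satisfies (1) almost everywhere.

## 3 Methodology

### 3.1 Motivation

Suppose an action has small probability $p$, and its logit has been lowered by an amount of order $x$. The entropy bonus restores it with force of order $px$. If the same parameter has lowered the values of its successors, the bootstrapped target pushes it further down, also with force of order $px$. Those successors may be visited only with frequency of order $p$, so the state-value loss corrects them on the same scale. The true reward contributes only $O(p)$.

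For large $x$, the outcome therefore depends on three competing terms, and the reward is negligible. The trace controls two of them.

### 3.2 Formulation

Let $\delta_k=r_k+\gamma V_{k+1}-Q_k$. A *trace* specifies
$$
\hat V=V_0+\sum_{k\ge0}\gamma^kc_k\delta_k,\qquad
\hat Q=Q_0+\sum_{k\ge0}\gamma^kc'_k\delta_k,
$$
with $c_k,c_k'\in[0,1]$ and $c'_0=1$. The coefficients may be random. They may depend on the trajectory, the parameters, the training time and even the MDP. On-policy DR-Trace, with any clipping levels and any truncation, has this form.

The trace has *lookahead $(m,\ell)$* if at all times, for every state and action,
$$
\mathbb E\Big[\sum_kc_k\,\Big|\,s_0\Big]\le m,\qquad
\mathbb E\Big[\sum_kc'_k\,\Big|\,s_0,a_0\Big]\le\ell .
$$

A *mixture* is a probability vector $w=(w_n)_{n\ge1}$, used through $c_k=\sum_{n>k}w_n$. Its expected target is that of the $w$-average of the returns $\sum_{k<n}\gamma^kr_k+\gamma^nV_n$. Its lookahead is its mean $\sum_n nw_n$.

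We compare two outcomes, with the discount and loss weights fixed.

- A trace is **safe** if, for every MDP, feature map and temperature, every solution is bounded. All action probabilities then stay bounded away from zero. We also require that, whenever the features are complete and the policy converges, its limit $\pi$ satisfies
$$
\|V^*-V^\pi\|_\infty\le\frac{\alpha_2\tau\log|\mathcal A|}{\alpha(1-\gamma)}.\tag{2}
$$
- On an MDP with rewards in $\{0,1\}$ and $V^*\equiv1/(1-\gamma)$, a solution **collapses** if $\|\theta\|\to\infty$ and $V^{\pi_\theta}\to0$ at every state. This is the largest possible loss.

For the safe traces constructed below, the right side of (1) is continuous and grows at most linearly. Solutions therefore exist from every initial point.

### 3.3 The Critical Lookahead

Fix an integer $m\ge1$. Put $\sigma=\sqrt{1-\gamma^{2m}}$ and $L_0=m/\sigma$. For real $L\ge L_0$, define
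$$
\mathcal E(L)=m\sum_{1\le j\le L-L_0}\gamma^{-2j}(L-j)
+\frac{1+\sigma}{2}\sum_{L-L_0<j\le L-L_0+m}\gamma^{-2j}(L-j)^2,
$$
where $j$ is an integer. The critical lookahead is
$$
\boxed{\ \ell^*=\sup_{L\ge L_0}\Big\{L-2\sqrt{\mathcal E(L)/\kappa}\Big\}.\ }
$$

**Theorem 1 (lower bound).** *Let $1\le\ell<\ell^*$. There are a deterministic two-action MDP and complete features with the following property. For every $\tau>0$ there is a nonempty open set $\Omega$ such that, for every trace of lookahead $(m,\ell)$, every solution starting in $\Omega$ collapses.*

The MDP, the features and $\Omega$ are chosen before the trace. Knowledge of the instance therefore does not help the trace.

**Theorem 2 (matching construction).** *Let $\ell>\ell^*$ and $\ell\ge m$. There is a finitely supported mixture $w'$ of mean $\ell$ such that the $m$-step return for $\hat V$, together with $w'$ for $\hat Q$, is safe.*

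The mixture is given in (7). Away from the ends of its support, its weights are proportional to $\gamma^{-2n}(L+m-n)$ for a suitable $L$.

**Corollary 1.** *If $\kappa\le2m$, then $\ell^*<m$ for every $\gamma$, so lookahead $(m,m)$ suffices. For any fixed $m$ and $\kappa$,*
$$
\lim_{\gamma\to1}(1-\gamma)\ell^*
=\max_{z\ge0}\left\{z-\sqrt{\frac m\kappa\,(e^{2z}-1-2z)}\right\}.\tag{3}
$$
*This limit is positive exactly when $\kappa>2m$.*

Thus, as $\kappa$ passes $2m$, the required lookahead changes from a constant to a multiple of the horizon. The proofs are in Appendices A and B.

### 3.4 Rare Actions and Average Lookahead

For mixtures $w,w'$ and square-summable sequences $h=(h_j)_{j\ge1}$, define
$$
D_w(h)=\sum_jh_j^2-\sum_nw_n\gamma^n\sum_jh_jh_{j+n},\qquad
C(w,w')=\sup_{h\ne0}\frac{\big(\sum_nw'_n\gamma^nh_n\big)^2}{D_w(h)}.
$$
Cauchy–Schwarz gives $D_w(h)\ge(1-\gamma)\|h\|^2$.

**Theorem 3.** *Let $\hat V$ use a fixed mixture $w$. Let $\hat Q$ use a mixture $w'(p)$ that depends continuously on $p=\pi(a_0|s_0)\in(0,1]$. The trace is safe if*
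$$
\limsup_{p\to0}\ \kappa\,C(w,w'(p))<4 .
$$

The proof is in Appendix C. The condition says nothing about the length of the return after likely actions, so that return can be short.

**Corollary 2.** *Fix $\varepsilon>0$. Use the one-step return for $\hat V$. After an action of probability $p$, use for $\hat Q$ the $\lambda$-return of mean*
$$
\frac1{1-\lambda}=1+\frac{\varepsilon}{|\mathcal A|\,p}.
$$
*This trace is safe for all $\gamma\in(0,1)$, $\alpha_1,\alpha_2>0$ and $\alpha_3\ge0$. At every state, its action-value lookahead averaged under $\pi$ is $1+\varepsilon$.*

*Proof.* Every weight is at most $1-\lambda$. Cauchy–Schwarz gives $C\le(1-\lambda)^2/(1-\gamma)^2$, which tends to zero with $p$. The average lookahead is $\sum_a(\pi(a|s)+\varepsilon/|\mathcal A|)=1+\varepsilon$. ∎

With the same one-step $\hat V$ and any $\kappa>2$, a safe fixed mixture needs mean of order at least $1/(1-\gamma)$. Adaptivity thus removes the horizon from the average cost, although it cannot remove it from the cost per action.

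## 4 Application to Representative Traces

### 4.1 One Return for Both Targets

Implementations often compute one return and use it in all losses. The best such return can be identified.

**Theorem 4.** *Let both targets use a fixed mixture $w$ of finite mean $m$, which need not be an integer.*

*(i) If $w_n=(1-\lambda)\lambda^{n-1}$ with $\lambda=1-1/m$, and $\kappa\le2m$, the trace is safe for every $\gamma$.*

*(ii) Suppose that $\kappa>2m$, or that $\kappa=2m$ and $w$ is any other mixture. Then for all $\gamma$ close enough to $1$, some MDP with complete features has a nonempty open set of initial parameters from which every solution collapses.*

The proof is in Appendix D.

### 4.2 The Atari Loss Weights

Xiao et al. use $(\alpha_1,\alpha_2,\alpha_3)=(1,10,10)$ on Atari, so $\kappa=40$. In our model, a lookahead budget independent of the discount is possible exactly when $m\ge20$. The $\lambda$-return with $\lambda=0.95$ meets that budget. With a one-step state-value target, (3) requires about $0.91/(1-\gamma)$ steps as $\gamma\to1$.

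Their experiments use segments of length 80, and we make no claim that those runs are unstable.

## 5 Related Works

The architecture, DR-Trace and the argument against collapse are due to Xiao et al. (2021). Related identities between value regression and entropy-regularized policy gradients appear in O'Donoghue et al. (2017) and Schulman et al. (2017). Munos et al. (2016) study general trace coefficients in the tabular setting.

Tsitsiklis and Van Roy (1997) prove stability of on-policy linear TD($\lambda$) for a fixed policy. Our form $D_w$ comes from the quadratic form in their analysis. Gordon (2001) and Zhang et al. (2023) bound versions of linear SARSA with changing, uniformly exploring policies. Zorba et al. (2025) prove stability of an entropy-regularized actor-critic flow in which actor and critic are separate variables. These results do not cover an actor update that also moves the critic's parameters.

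Chelu et al. (2022) discuss on-policy divergence under state-dependent weighting and bootstrapping. Daley et al. (2024) compare mixtures of equal mean or equal contraction modulus by their variance. We use the mean as a budget and optimize over all traces for a different property, the absence of collapse.

The boundedness argument in Appendix C adapts an idea from the theory of successive projections onto finitely many affine subspaces, namely induction over the dimensions of the subspaces involved (Aharoni et al., 1984; Bárány et al., 1991; Meshulam, 1996). All the steps we need are proved below.

## 6 Limitation

We do not treat sampling noise, off-policy data or nonlinear networks. Safety does not assert convergence, and its bound on the parameters depends on the instance and may be very large. The set $\Omega$ consists of parameters that already favor the bad action. Theorem 1 therefore shows that the worst policy is attracting, and does not say that a standard initialization reaches it. We leave open the boundary case $\ell=\ell^*$ and sufficiency when $\ell<m$.

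## 7 Ethics and Reproducibility Statement

This work is theoretical and uses no data or experiments. The appendices contain all remaining proofs.

## 8 Conclusion

In linear on-policy CASA, parallel gradients do not by themselves prevent collapse. The targets must also look far enough ahead, and we have determined how far, even when the trace is adaptive. The long action-value targets are needed only after rare actions, so their average cost can be made arbitrarily small.

## Appendix A. Collapse on a Chain

Let $(u_n)_{n\ge1}$ vanish for $n>J$, where $J\ge1$. Consider the MDP with states $0,\dots,J$ and two actions:

- Action $1$ earns reward $1$ and leads to state $1$.
- Action $0$ earns reward $0$. It leads from $j$ to $j+1$ for $1\le j<J$, and from both $J$ and $0$ to $0$.

Always choosing action $1$ has value $1/(1-\gamma)$. Always choosing action $0$ has value $0$.

For a trace, put $\bar c_{j,k}=\mathbb E[c_k|s_0=j]$ and $\bar c'_k=\mathbb E[c'_k|s_0=0,a_0=1]$. Define
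$$
G=u_1-\sum_{k\ge1}\bar c'_k(u_k-u_{k+1}),\qquad
D=\sum_{j=1}^J\gamma^{-2j}u_j\sum_{k\ge0}\bar c_{j,k}(u_{j+k}-u_{j+k+1}).
$$

**Lemma A.1.** *Let $G_*>0$ and $\kappa G_*^2>4D_*$. There are complete features and, for every $\tau$, a nonempty open set $\Omega$, all independent of the trace, with the following property. Every solution from $\Omega$ along which $G\ge G_*$ and $D\le D_*$ collapses.*

*Proof.* Put $h_j=\gamma^{-j}u_j$ for $j\ge1$, $h_0=0$, and $b=\alpha G_*/(2\alpha_2)$. For a small $\eta\in(0,b/4]$, use parameters $\theta=(x,\xi)$ with
$$
V(s)=-xh_s+\eta\xi_s,\qquad A(s,a)=-bxa+\eta\xi_{s,a}.
$$
These features are complete. Let $\Omega=\{x>x_0,\ \|\xi\|_\infty<x\}$, with $x_0\ge1$ large.

Write $p_s=\pi(1|s)$ and $p=p_0$. On $\Omega$,
$$
\tfrac12e^{-2bx/\tau}\le p_s\le\bar p:=e^{-bx/(2\tau)}.
$$
Take $x_0$ large enough that $\bar p\le1/2$, and put $\Delta=\eta+1/x+\bar p$. Constants in $O(\cdot)$ depend only on $u,J,b,\gamma$ and the loss weights. In particular $G,D=O(1)$ and $\delta_k=O(x)$.

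*Stationary distribution.* The balance equations are $d(0)p=d(J)(1-p_J)$ and $d(j+1)=d(j)(1-p_j)$ for $1\le j<J$. Hence
$$
d(0)=1-O(p),\qquad d(j)=p(1+O(\bar p))\quad(j\ge1).
$$

*Targets.* For any deterministic $e_k$ and any random $c_k\in[0,1]$,
$$
|\mathbb E[c_k\delta_k]-\mathbb E[c_k]e_k|\le\mathbb E|\delta_k-e_k|.\tag{4}
$$
The same holds conditionally. This is the step that handles adaptive traces.

Start at $j\ge1$. Except with probability at most $(k+1)\bar p$, all of $a_0,\dots,a_k$ are $0$. Since $\bar A(s,0)=O(p_sx)$, on that event
$$
\delta_k=x(h_{j+k}-\gamma h_{j+k+1})+O(\Delta x).
$$
Using (4) and $\sum_k(k+1)\gamma^k<\infty$, we obtain
$$
\mathbb E[\hat V-V_0|s_0=j]=x\gamma^{-j}\sum_k\bar c_{j,k}(u_{j+k}-u_{j+k+1})+O(\Delta x).
$$
Let $q(s,a)=\mathbb E[\hat Q|s_0=s,a_0=a]$. The same argument applied to $\hat Q=r_0+\gamma V_1+\sum_{k\ge1}\gamma^kc'_k\delta_k$ gives
$$
q(0,1)=-xG+O(\Delta x),\qquad q(0,0)=O(\Delta x).
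$$

*Motion of $x$.* State $s$ contributes $d(s)p_s(1-p_s)\Gamma_s(\psi(s,1)-\psi(s,0))$ to the second term of (1), where
$$
\Gamma_s=\alpha(q(s,1)-q(s,0))-\alpha_2(A(s,1)-A(s,0))=O(x).
$$
The states $s\ge1$ contribute $O(p\bar px)$, while $\Gamma_0=-x(\alpha G-\alpha_2b)+O(\Delta x)$. Adding the first term of (1),
$$
\dot x=px\big[\alpha bG-\alpha_2b^2-\alpha_1D+O(\Delta)\big]\ge px\,[2\mu-O(\Delta)],
$$
where $2\mu=\alpha_1(\kappa G_*^2/4-D_*)>0$.

*Motion of $\xi$.* The same formulas give $\dot\xi_{s,a}=O(\eta px)$, and $\dot\xi_j=O(\eta px)$ for $j\ge1$.

For $\xi_0$, start at state $0$. Except with probability at most $(k+1)p$, we have $\delta_k=-(1-\gamma)\eta\xi_0+O(px)$. By (4),
$$
\dot\xi_0=-\alpha_1\eta^2d(0)(1-\gamma)\Big(\sum_k\gamma^k\bar c_{0,k}\Big)\xi_0+O(\eta px).
$$
The first term cannot increase $|\xi_0|$. Thus $\frac d{dt}|\xi_i|\le O(\eta px)$ almost everywhere, for every coordinate $i$.

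*Conclusion.* Choose $\eta$ small, independently of $\tau$, and then $x_0$ large. On $\Omega$ we get
$$
\dot x\ge\mu px\ge\tfrac d{dt}|\xi_i| .
$$
Both $x$ and every $x-|\xi_i|$ are nondecreasing, so the solution stays in $\Omega$. If $x$ stayed bounded, the lower bound on $p$ would keep $\dot x$ above a positive constant. Hence $x\to\infty$ and every $p_s\to0$. ∎

## Appendix B. The Extremal Sequence

Put $\varrho=1-\sigma$. Then $\varrho(2-\varrho)=\gamma^{2m}$, and so $\varrho<\gamma^m$. For $L\ge L_0$, define
$$
N=L-L_0+m\ge m,\qquad u_n=\max_{k\in\mathbb Z_{\ge0}}\varrho^k(L-n+km)\quad(n\in\mathbb Z).
$$
The sequence $u$ is positive. As a maximum of affine functions with slopes in $[-1,0)$, it is convex and decreasing, with decrements at most $1$. It also satisfies
$$
u_n=\max\{L-n,\ \varrho u_{n-m}\}.
$$
The $k$th term in the definition is at least the next one exactly when $n-km\le N$. Therefore
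$$
u_n=L-n\quad(n\le N),\qquad u_n=\varrho u_{n-m}\quad(n\ge N).\tag{5}
$$

We claim that
$$
\sum_{j\ge1}\gamma^{-2j}u_j(u_j-u_{j+m})=\mathcal E(L).\tag{6}
$$
The terms $j\le N-m$ give the first sum in $\mathcal E$. The remaining terms form $m$ geometric series, starting at the integers in $(N-m,N]$. They give the second sum, because
$$
\frac{1-\varrho}{1-\varrho^2\gamma^{-2m}}=\frac{1+\sigma}2 .
$$

**Proof of Theorem 1.** Choose $L\ge L_0$ and $e>0$ such that
$$
G_*:=L-\ell-e>2\sqrt{\mathcal E(L)/\kappa}.
$$
Build the chain from $\tilde u_n=(u_n-e)_+$, $n\ge1$. This sequence is finitely supported. Its decrements are nonnegative, nonincreasing, and no larger than those of $u$.

For any trace of lookahead $(m,\ell)$ we have $\sum_{k\ge1}\bar c'_k\le\ell-1$. Hence
$$
G\ge(L-1-e)-(\ell-1)=G_* .
$$
Also $\bar c_{j,k}\in[0,1]$ and $\sum_k\bar c_{j,k}\le m$. The inner sum in $D$ is therefore at most the sum of its first $m$ decrements, which is $\tilde u_j-\tilde u_{j+m}$. By (6), $D\le\mathcal E(L)$. Apply Lemma A.1 with $D_*=\mathcal E(L)$. ∎

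**Proof of Theorem 2.** For $n\ge1$, define
$$
\omega_n=\gamma^{-2n}\big(2u_n-u_{n+m}-\gamma^{2m}u_{n-m}\mathbf 1_{n>m}\big),\qquad
w'_n=\frac{\omega_n}{\sum_j\omega_j}.\tag{7}
$$

*This is a mixture supported on $n\le N$.* For $n>N$, equation (5) and $\varrho(2-\varrho)=\gamma^{2m}$ give $\omega_n=0$. For $n\le N$, we have $u_{n+m}=\max\{u_n-m,\varrho u_n\}$. Thus $2u_n-u_{n+m}$ equals either
$$
u_n+m=u_{n-m}\qquad\text{or}\qquad(2-\varrho)u_n\ge(2-\varrho)\varrho u_{n-m}.
$$
Both are at least $\gamma^{2m}u_{n-m}$, so $\omega_n\ge0$. Moreover $\omega_1>0$.

*Its mean can be set to $\ell$.* The mean is continuous in $L$, and it is at most $m$ at $L=L_0$. As $L\to\infty$, each $\omega_n/L$ has a finite limit, equal to $\gamma^{-2n}(1-\gamma^{2m})$ for $n>m$. These limits are not summable. So every $w'_n$ tends to zero, and the mean tends to infinity. Choose $L$ with mean $\ell$. Then $\ell\le N<L$.

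*It is safe.* Let $w$ be the point mass at $m$. Write $D_w(h)=\langle h,Th\rangle$, where
$$
(Th)_n=h_n-\tfrac12\gamma^m(h_{n+m}+h_{n-m}\mathbf 1_{n>m}).
$$
The operator $T$ is symmetric and positive definite. The sequence $h_n=\gamma^{-n}u_n$ is square-summable, and (7) says that $(\gamma^nw'_n)_n$ is proportional to $Th$. By Cauchy–Schwarz for the inner product defined by $T$, this $h$ attains $C(w,w')$. Equations (5) and (6) give
$$
C(w,w')=\frac{(\sum_nw'_nu_n)^2}{\mathcal E(L)}=\frac{(L-\ell)^2}{\mathcal E(L)}.
$$
Since $\ell>\ell^*$, we have $0<L-\ell<2\sqrt{\mathcal E(L)/\kappa}$. Hence $\kappa C(w,w')<4$, and Theorem 3 applies. ∎

**Proof of Corollary 1.** Use $u_j(u_j-u_{j+m})\ge\frac12(u_j^2-u_{j+m}^2)\ge0$ in (6) and telescope:
$$
\mathcal E(L)\ge\frac1{2\gamma^2}\sum_{j=1}^mu_j^2\ge\frac{m(L-m)^2}{2\gamma^2}.
$$
If $\kappa\le2m$, this yields $\ell^*\le m-(\gamma^{-1}-1)(L_0-m)<m$.

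For the limit, let $H=1/\log(1/\gamma)$. Then $(1-\gamma)H\to1$ and $L_0=O(\sqrt H)$. Suppose $L/H\to z<\infty$. The second sum in $\mathcal E(L)$ is $O(H)$, and the first is a Riemann sum. Thus
$$
\frac{\mathcal E(L)}{H^2}\to m\int_0^ze^{2y}(z-y)\,dy=\frac m4(e^{2z}-1-2z).
$$
If instead $L/H\to\infty$, the terms $L/4\le j\le L/2$ show that $\mathcal E(L)/L^2\to\infty$. The expression in the definition of $\ell^*$ is then eventually negative.

Taking subsequences of near-maximizers proves the upper bound in (3). Taking $L=\max\{L_0,zH\}$ proves the lower bound. Finally, $e^{2z}-1-2z\ge2z^2$, and the ratio of the two sides tends to $1$ as $z\to0$. The maximum is therefore positive exactly when $\kappa>2m$. ∎

## Appendix C. Proof of Theorem 3

Choose $C_1<4/\kappa$ and $p_*>0$ so that $C(w,w'(p))\le C_1$ for $p<p_*$. Decrease $p_*$ until $q_*:=|\mathcal A|p_*\le1/2$ and
$$
K:=\sqrt{C_1}+3\sqrt{q_*}\,(1-\gamma)^{-3/2}<2/\sqrt\kappa .
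$$
Call an action *rare* at $s$ if $\pi(a|s)<p_*$, and *common* otherwise.

With the policy held fixed, the right side of (1) is affine in $\theta$. Write it as $f_\pi-M_\pi\theta$. For a parameter vector $\zeta$, put
$$
v_k=\phi_k^\top\zeta,\qquad y_k=\bar\psi_k^\top\zeta,\qquad
\mathcal D(v)=\mathbb E v_0^2-\sum_nw_n\gamma^n\mathbb E[v_0v_n].
$$
Norms of these processes are $L^2$ norms at time $0$. Stationarity gives $\mathcal D(v)\ge(1-\gamma)\|v\|^2$. From (1),
$$
\zeta^\top M_\pi\zeta=\alpha_1\mathcal D(v)+\alpha_2\|y\|^2-\alpha\,\mathbb E[y_0B_0],\tag{8}
$$
where
$$
B(s,a)=\sum_nw'_n(\pi(a|s))\,\gamma^n\,\mathbb E[v_n|s_0=s,a_0=a].
$$

**Lemma C.1.** *For $n\ge1$, let $h_n(s,a)=\mathbb E[v_n|s_0=s,a_0=a]-\mathbb E[v_n|s_0=s]$. Then*
$$
\mathbb E\,D_w(h(s_0,a_0))\le\mathcal D(v).
$$

*Proof.* Let $\mathcal H_k$ consist of the variables $g(s_k,a_k)$ with conditional mean zero given $s_k$. Such a variable also has mean zero given the whole history up to $s_k$. So the spaces $\mathcal H_k$ are mutually orthogonal, and $v_k\perp\mathcal H_j$ for $j\ge k$.

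The projection of $v_k$ onto the closed sum of all these spaces is therefore
$$
\tilde v_k=\sum_{j\ge1}h_j(s_{k-j},a_{k-j}).
$$
In particular, each $h(s,a)$ is square-summable. The remainder $v-\tilde v$ is stationary and orthogonal to every $\tilde v_k$. Hence
$$
\mathcal D(v)=\mathcal D(\tilde v)+\mathcal D(v-\tilde v)\ge\mathcal D(\tilde v).
$$
Orthogonality gives $\mathbb E[\tilde v_0\tilde v_n]=\sum_j\mathbb E[h_j(s_0,a_0)h_{j+n}(s_0,a_0)]$. Thus $\mathcal D(\tilde v)=\mathbb E D_w(h(s_0,a_0))$. ∎

**Lemma C.2.** *There is $c>0$, independent of $\pi$, with the following property. If at every state $\psi(s,a)^\top\zeta$ is the same for all common actions, then*
$$
\zeta^\top M_\pi\zeta\ge c\,(\|v\|^2+\|y\|^2).
$$

*Proof.* Put $Y(s)^2=\mathbb E[y_0^2|s_0=s]$ and $Z=\sum_{n\ge1}\gamma^n|v_n|$. Then $\|Z\|\le\|v\|/(1-\gamma)$. Rare actions have total probability at most $q_*$, so
$$
\mathbb E[|y_0|\mathbf 1_{\rm rare}|s_0]\le\sqrt{q_*}\,Y(s_0).
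$$
Given $s_0$, the variable $y_0$ has mean zero and is constant on common actions. On those actions it therefore satisfies $|y_0|\le2\sqrt{q_*}\,Y(s_0)$.

Suppressing the argument of $w'$, split
$$
\mathbb E[y_0B_0]=\mathbb E\Big[y_0\mathbf 1_{\rm rare}\sum_nw'_n\gamma^nh_n\Big]
+\mathbb E\Big[y_0\mathbf 1_{\rm rare}\sum_nw'_n\gamma^n\mathbb E[v_n|s_0]\Big]
+\mathbb E[y_0\mathbf 1_{\rm common}B_0].
$$
By the definition of $C$, Cauchy–Schwarz and Lemma C.1, the first term is at most $\|y\|\sqrt{C_1\mathcal D(v)}$. The other two total at most
$$
3\sqrt{q_*}\,\mathbb E[Y(s_0)Z]\le3\sqrt{q_*}\,(1-\gamma)^{-3/2}\|y\|\sqrt{\mathcal D(v)}.
$$
Thus $\mathbb E[y_0B_0]\le K\|y\|\sqrt{\mathcal D(v)}$.

Since $\alpha^2K^2<4\alpha_1\alpha_2$, expression (8) dominates a fixed positive definite form in $\sqrt{\mathcal D(v)}$ and $\|y\|$. The bound $\mathcal D(v)\ge(1-\gamma)\|v\|^2$ finishes the proof. ∎

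**Boundedness.** Let $\mathcal U$ be the finite set of all vectors $\phi(s)$ and $\psi(s,a)-\psi(s,a')$. Give them the respective masses $d(s)$ and $\frac12d(s)\pi(a|s)\pi(a'|s)$, where $d$ is the stationary distribution. Add the masses of coinciding vectors. For $i=1,2$, let $N_i(\zeta)$ be the weighted sum of $|g^\top\zeta|^i$ over $g\in\mathcal U$. Then
$$
N_2(\zeta)=\|v\|^2+\|y\|^2,\qquad N_1(\zeta)\ge\mathbb E|v_0|+\tfrac12\mathbb E|y_0|.
$$
Rewards and features are bounded. By (1), there is a constant $C_2$, independent of $\pi$, such that for all $\zeta,z$,
$$
|\zeta^\top(f_\pi-M_\pi z)|\le C_2(1+\|z\|)N_1(\zeta).\tag{9}
$$

Consider the finitely many subspaces $W$ spanned by subsets of $\mathcal U$, including $\{0\}$. Choose $\nu>0$ such that $\operatorname{dist}(g,W)\ge\nu$ whenever $g\in\mathcal U\setminus W$. Starting from $b_0=0$, choose $b_1<b_2<\cdots$ successively so that $R_j=\nu\sqrt{b_{j+1}-b_j}$ satisfies
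$$
R_j>\tau\log(1/p_*)+\sqrt{b_j}\max_{g\in\mathcal U}\|g\|,\qquad
cR_j\ge C_2(1+\sqrt{b_j}).\tag{10}
$$
Define
$$
\Lambda(\theta)=\max_W\big\{\operatorname{dist}(\theta,W)^2+b_{\dim W}\big\}\ge\|\theta\|^2 .
$$

Let $W$ attain the maximum, and put $j=\dim W$. Write $\theta=\zeta+z$ with $z\in W$ and $\zeta\perp W$. Comparison with $\{0\}$ gives $\|z\|^2\le b_j$. For $g\in\mathcal U\setminus W$, comparison with $W+\mathbb Rg$ gives
$$
\frac{(g^\top\zeta)^2}{\operatorname{dist}(g,W)^2}\ge b_{j+1}-b_j .
$$
So for each $g\in\mathcal U$, either $g^\top\zeta=0$ or $|g^\top\zeta|\ge R_j$. In particular $N_2(\zeta)\ge R_jN_1(\zeta)$.

Suppose $a,a'$ are common at $s$ under $\pi_\theta$, and let $g=\psi(s,a)-\psi(s,a')$. The softmax formula gives $|g^\top\theta|\le\tau\log(1/p_*)$. By (10), $|g^\top\zeta|<R_j$, which forces $g^\top\zeta=0$. Lemma C.2 therefore applies to $\zeta$. Together with (9) and (10), it gives
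$$
\zeta^\top\dot\theta=\zeta^\top(f_\pi-M_\pi z)-\zeta^\top M_\pi\zeta
\le\big[C_2(1+\sqrt{b_j})-cR_j\big]N_1(\zeta)\le0 .
$$

The function $\Lambda(\theta(t))$ is locally absolutely continuous. At almost every $t$, its derivative equals that of any term attaining the maximum, which is $2\zeta^\top\dot\theta$. Hence it is nonincreasing, and $\theta$ is bounded.

**Limit policies.** Suppose the features are complete and $\pi_{\theta(t)}\to\pi$. By boundedness, $\pi$ has full support. Thus $f_{\pi_{\theta(t)}}\to f_\pi$ and $M_{\pi_{\theta(t)}}\to M_\pi$.

Let $\bar\theta$ be a limit point of the time averages of $\theta$. Averaging (1) gives $f_\pi=M_\pi\bar\theta$. Logit differences are linear in $\theta$ and converge, so $\pi_{\bar\theta}=\pi$. Thus $\bar\theta$ is stationary.

Completeness means that all the vectors $\phi(s)$ and $\psi(s,a)$ are linearly independent. Their coefficients in (1) must therefore vanish at $\bar\theta$. The coefficients of $\phi(s)$ give $\mathbb E[\hat V|s_0=s]=V(s)$. This is the fixed-point equation of a mixture of multi-step Bellman operators, so $V=V^\pi$. Consequently $\mathbb E[\hat Q|s_0,a_0]=Q^\pi$.

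The coefficients of $\psi(s,a)$ now give $\alpha_2\bar A=\alpha(Q^\pi-V^\pi)$. Hence $\pi=\operatorname{softmax}(Q^\pi/\tau')$ with $\tau'=\alpha_2\tau/\alpha$. Writing $\mathbf H$ for entropy,
$$
\max_aQ^\pi(s,a)-V^\pi(s)=\tau'\big(\mathbf H[\pi(\cdot|s)]+\log\max_a\pi(a|s)\big)\le\tau'\log|\mathcal A| .
$$
The optimal Bellman operator is a $\gamma$-contraction, so (2) follows. ∎

## Appendix D. Proof of Theorem 4

Put $\bar w_i=\sum_{n\ge i}w_n$, so that $\sum_i\bar w_i=m$. Let $D^1$ denote $D_w$ at $\gamma=1$. Expanding the squares shows that, for square-summable $h$,
$$
D^1(h)=\frac12\sum_{i\ge1}\bar w_ih_i^2+\frac12\sum_nw_n\sum_{j\ge1}(h_{j+n}-h_j)^2.\tag{11}
$$
The identity $\bar w_i=mw_i$ holds for all $i$ exactly when $\bar w_{i+1}=(1-1/m)\bar w_i$ for all $i$. This characterizes the $\lambda$-return.

(i) For the $\lambda$-return, (11) and Jensen's inequality give
$$
D_w(h)\ge D^1(|h|)\ge\frac m2\Big(\sum_nw_n|h_n|\Big)^2 .
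$$
Hence $C(w,w)\le2\gamma^2/m$. If $\kappa\le2m$, then $\kappa C(w,w)<4$, and Theorem 3 applies.

(ii) Evaluate the right side of (11) at the bounded sequence $h_j=1+\eta\mathbf 1_{j=i}$. This gives
$$
\frac{(\sum_nw_nh_n)^2}{D^1(h)}
=\frac2m\Big[1+2\eta\Big(w_i-\frac{\bar w_i}m\Big)+O(\eta^2)\Big].
$$
If $\kappa>2m$, the ratio exceeds $4/\kappa$ at $\eta=0$. If $\kappa=2m$ and $w$ is not the $\lambda$-return, it exceeds $4/\kappa$ for some $i$ and some small $\eta$ of the appropriate sign.

Replace the constant $1$ by the ramp $(1-j/J)_+$ and let $J\to\infty$. The numerator and the first sum in (11) converge by dominated convergence. The second sum is a squared seminorm that vanishes on constants. On the ramp it is at most
$$
\tfrac12\sum_nw_n\,n\min\{1,n/J\}\to0 .
$$
So the strict inequality holds for a finitely supported $h$ with $\sum_nw_nh_n>0$. By continuity, for all $\gamma$ close to $1$,
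$$
G_*:=\sum_nw_n\gamma^nh_n>0,\qquad \kappa G_*^2>4D_w(h).
$$

Build the chain of Appendix A from $u_n=\gamma^nh_n$. For the fixed mixture $w$, telescoping gives $G=G_*$ and $D=D_w(h)$. Lemma A.1 completes the proof. ∎
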